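# How Few Tasks Teach Transformers Compositional In-Context Learning: A Polylogarithmic Threshold Governed by Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on too few tasks can fit them without learning in context. We determine how many tasks rule this out when each input component takes one of $M$ patterns and a task labels these patterns by a bijection. The existing guarantee for this model asks that training exhibit every pattern–label correspondence, which takes $M$ tasks. We prove that polylogarithmically many random tasks suffice, although they exhibit a vanishing fraction of the correspondences. The guarantee holds simultaneously for all bias-free softmax transformers of fixed depth $D$ and arbitrary width, with smooth MLPs and controlled spectral norms. At context length near $M$, the threshold is $(\log M)^{\Theta(2^D)}$, and the lower bound holds for every choice of training tasks. A single bias coordinate raises the threshold to $M$, up to logarithmic factors.

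## 1 Introduction

In-context learning (ICL) is useful because it extends to tasks that were absent from training. Experiments show that this ability depends on task diversity. With few training tasks, transformers learn solutions specific to those tasks, and with more they learn a general procedure (Raventós et al., 2023; He et al., 2024).

For compositional tasks, the usual explanation is coverage: the training tasks should together display every elementary piece from which a test task is assembled (Li et al., 2024; Abedsoltan et al., 2025). Anonymous (2027) develop this idea for tasks made of two bijections on $M$ patterns. They show that two attention heads specialize during training, and that $M$ tasks covering all correspondences yield generalization to all $(M!)^2$ tasks.

Their scores do not read labels, and their value matrices are scalar on each output component. Every parameter setting therefore has the same loss on every task. The difficulty of task generalization appears once these restrictions are lifted, because the network can then recognize its training tasks. This leads to our question: *How many training tasks force a transformer with unstructured weights to generalize to unseen compositional tasks?*

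### 1.1 Our Contributions

We answer this question in the data model of Anonymous (2027), for any number of components and for deep transformers of any width. Table 1 gives the comparison.

- **Generalization far below coverage.** With $(\log M)^{O(2^D)}$ random tasks, the training loss of every bias-free, spectrally bounded transformer is close to its loss on almost every unseen task.
- **A matching dependence on depth.** Every set of at most $(\log M)^{c2^D}$ tasks, for an absolute constant $c>0$, is fitted by such a transformer that fails on new tasks.
- **The role of coverage.** With a bias coordinate, about $M$ tasks are necessary and sufficient. Coverage itself is insufficient: on the $M$ covering tasks of Anonymous (2027), SGD with unstructured weights and Gaussian initialization generalizes at chance level.

**Table 1:** Number of training tasks at fixed depth $D$, in the regime of Corollary 1.

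| Approach | Model | Sufficient | Necessary |
|---|---|---|---|
| Anonymous (2027) | One layer, scalar values | $M$ | – |
| Covering with one sample per task, as in Li et al. (2023) | Deep | Metric entropy, here $\Omega(M)$ | – |
| Theorems 1 and 2 | Deep, any width | $(\log M)^{O(2^D)}$ | $(\log M)^{\Omega(2^D)}$ |
| Theorem 3 | The same, with a bias | $M(\log M)^{O(D)}$ | $M/4$ |

### 1.2 Other Related Works

**Task diversity.** Wu et al. (2024) and Lu et al. (2024) determine task requirements for one layer of linear attention on regression. Gibson et al. (2026) and Cagnetta & Christensen (2026) study the transition from memorization to ICL in sequence models. Abedsoltan et al. (2025) give a likelihood-based learner that generalizes once every subtask has been observed. We know of no earlier guarantee for deep softmax transformers that uses fewer tasks than coverage requires.

**Capacity bounds.** Covering bounds for transformers include those of Edelman et al. (2022), Trauger & Tewari (2024), Sakai & Imaizumi (2026), and Kong et al. (2026). Our covering step uses the path expansion of Elhage et al. (2021) and the power-series treatment of smooth activations by Vardi et al. (2022). Covering alone gives about $M$ tasks. The exponential improvement comes from a sensitivity bound.

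**Sensitivity of attention.** Hahn (2020) and Li et al. (2023) bound the influence of one token, with constants exponential in the attention norm. Li et al. combine this with martingale concentration, and show that stability can fail when the norm is logarithmic in the context length. Lookup heads operate at that scale. We obtain polynomial dependence on the norm when no pattern is frequent. Our lower bound uses pointer doubling, which Sanford et al. (2024) applied to transformers.

## 2 Problem Formulation

A prompt $P$ consists of context tokens $p_l=x_l+y_l$ for $l\in[L]$ and a query token $p_q=x_q$ at position $q=L+1$. Inputs and outputs lie in orthogonal subspaces of $\mathbb R^d$.

**Transformer model.** Starting from $h_i=p_i$, the model applies at most $6D$ sublayers, of which at most $D$ are attention sublayers. Each has its own weights and one of the forms

$$
\begin{aligned}
\text{attention:}\quad&h_i\leftarrow Zh_i+\sum_{j=1}^H V_j\sum_{l\in A_i}\sigma^j_{il}h_l,\qquad \sigma^j_{i\cdot}=\operatorname{softmax}_{l\in A_i}(h_l^\top W_jh_i),\\
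\text{MLP:}\quad&h_i\leftarrow Zh_i+V\big(\phi(Sh_i)\odot S'h_i\big),\\
\text{normalization:}\quad&h_i\leftarrow Zh_i+\rho(\|Sh_i\|_2^2)\,Vh_i.
\end{aligned}\tag{1}
$$

The mask is either $A_i=[L]$ or the causal mask $A_i=[\min(i,L)]$. Matrices may be rectangular, and hidden dimensions are arbitrary. The prediction $F(\Psi;P)\in\mathbb R^d$ is the final state of the query.

The function $\phi$ is fixed, acts entrywise, and has an everywhere convergent power series. This includes GELU, GEGLU and bilinear MLPs. The function $\rho:\mathbb R\to\mathbb R$ is fixed, bounded and Lipschitz, as in RMS normalization with a stabilizing constant. Setting $V=0$ gives embedding and readout maps.

**Training.** We draw $N$ independent uniform tasks $\tau_1,\dots,\tau_N$ and $m$ independent prompts from each. The training loss $\mathcal L(\Psi)$ is the average of $\frac12\|F(\Psi;P)-y_q\|_2^2$ over these prompts.

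**ICL generalization.** The risk on a task and the risk on a uniformly random task are

$$\mathcal R_\tau(\Psi)=\mathbb E_{P\sim\tau}\tfrac12\|F(\Psi;P)-y_q\|_2^2,\qquad \mathcal R(\Psi)=\mathbb E_\tau\mathcal R_\tau(\Psi).$$

We allow $m=\infty$, meaning $\mathcal L=\frac1N\sum_n\mathcal R_{\tau_n}$.

## 3 Theoretical Results

### 3.1 Main Results and Insights

**(I1) One task is worth almost $M$ samples.** Describing the loss of a spectrally bounded transformer takes about $M$ bits. A task contains about $M$ random correspondences, and each affects the risk by about $1/M$. These factors of $M$ cancel, leaving only logarithms.

**(I2) Depth lets a network recognize tasks.** A network can recognize a training task by finding one remembered correspondence in the context. To affect many queries, that correspondence must attract attention from many positions. The number of positions it can reach is roughly squared by each attention layer, which produces the exponent $2^D$.

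**(I3) A bias removes this limit.** A coordinate shared by all tokens lets every query attend to the same token. Two attention layers can then recognize $M/4$ tasks.

### 3.2 Data Model and Parameterization

**Data and tasks.** There are $K$ components and $M\ge3$ patterns per family. Component $k$ has input patterns $\mu_{k,a}$, perturbation patterns $z_{k,a}$ and output patterns $\nu_{k,a}$, for $a\in[M]$. The patterns are orthonormal, and we take them as the standard basis of $\mathbb R^d$, with $d=3KM$.

A task is a tuple $\tau=(g_1,\dots,g_K)$ of permutations of $[M]$. Every example, including the query, is drawn independently as

$$x=\sum_{k=1}^K(\mu_{k,a_k}+\kappa_kz_{k,b_k}),\qquad y=\sum_{k=1}^K\nu_{k,g_k(a_k)}.$$

Here $a_k,b_k$ are uniform on $[M]$ and $\kappa_k$ is uniform on $[-c,c]$ with $c\le1$, all independently. For $K=2$, this is the model of Anonymous (2027) with unit-norm patterns and $M$ perturbation patterns per component.

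**Condition 1 (Spectral norm bounds).** *Every attention matrix $W_j$ has operator norm at most $B\ge1$. Every other matrix has operator norm at most a fixed $B_0\ge2$.*

Let $\mathcal F$ be the class of all models (1) satisfying Condition 1. Below, $C$ denotes constants depending only on $D,H,K,B_0,\phi,\rho$. They do not depend on $M$, $L$, $B$ or the width. Put

$$\Lambda=B^2\left(\frac LM+\log M\right).$$

**Remark 1.** The class solves the task with polylogarithmic $\Lambda$. If $H\ge K$, $B\ge12\log M$, $4M\log M\le L\le M^2$ and $M$ is large, then $K$ specialized heads have risk at most $1/M$ on every task (Appendix A.6).

Some optimizers enforce Condition 1. An update $W\leftarrow(1-\eta\lambda)W-\eta U$ with $\|U\|_{\rm op}\le1$ and $0<\eta\lambda\le1$ preserves $\|W\|_{\rm op}\le1/\lambda$. Muon with weight decay has this form (Chen et al., 2025).

### 3.3 Formal Theoretical Results

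Theorem 1 is the generalization guarantee, and Proposition 1 gives its mechanism. Theorems 2 and 3 show how depth and biases change the threshold.

**Theorem 1 (Generalization from few tasks).** *Let $\epsilon,\delta\in(0,1)$, and suppose*

$$N\ge C\epsilon^{-5}\Lambda^{2^{D+2}}\log\frac2\delta,\qquad Nm\ge C\epsilon^{-5}B^{3D}M\log M\,\log\frac2\delta.\tag{2}$$

*With probability at least $1-\delta$, the following hold for all $\Psi\in\mathcal F$ simultaneously.*

(i) ***Average risk.*** $|\mathcal R(\Psi)-\mathcal L(\Psi)|\le\epsilon$.

(ii) ***Individual tasks.*** *The bound $\mathcal R_\tau(\Psi)\le\mathcal L(\Psi)+2\epsilon$ holds for all but a fraction*
$$2\exp\!\big(-\epsilon^2M/(C\Lambda^{2^{D+2}})\big)$$
*of the $(M!)^K$ tasks.*

**Remark 2.** When $B$ and $L/M$ are polylogarithmic in $M$, so is the required $N$. Training then displays at most a fraction $N/M=o(1)$ of the correspondences. The theorem applies to any training algorithm whose output satisfies Condition 1, whether or not its heads specialize. If $\phi$ is a polynomial, or MLPs are absent, then $C$ is polynomial in $K,H,B_0$ at fixed depth.

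**Proposition 1 (No single correspondence is influential).** *For every $\Psi\in\mathcal F$ and every task $\tau$, the following hold.*

(i) ***Bounded incoming attention.*** *With probability at least $1-2K/M$ over the prompt, every head of the $s$-th attention sublayer satisfies $\sum_i\sigma_{il}\le C\Lambda^{2^{s-1}}$, for all $s$ and all positions $l$.*

(ii) ***Small influence.*** *If $\tau'$ is obtained from $\tau$ by exchanging two labels in one component, then*
$$|\mathcal R_\tau(\Psi)-\mathcal R_{\tau'}(\Psi)|\le CB^D\Lambda^{2^D-1}/M.$$

For the lower bounds, we assume that $M$ is sufficiently large in terms of $K$ and that

$$H\ge K+1,\qquad B\ge(36\log M)^2,\qquad 4M\log M\le L\le M^2.\tag{3}$$

**Theorem 2 (Depth increases the required diversity).** *Assume (3), $D\ge3$, and $N\le\min\{M/4,\,B^{2^{D-3}}\}$. For any tasks $\tau_1,\dots,\tau_N$, there is an attention-only $\Psi\in\mathcal F$, with mask $A_i=[L]$, such that*

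$$\max_n\mathcal R_{\tau_n}(\Psi)\le1/M,\qquad \mathcal R(\Psi)\ge1.\tag{4}$$

Define the *task-diversity threshold* $N^*$ as the least $N$ for which some list of $N$ tasks has the following property: every $\Psi\in\mathcal F$ with average risk at most $0.01$ on the list has $\mathcal R(\Psi)\le0.02$.

**Corollary 1 (The threshold).** *Fix $D\ge3$. Assume (3), $B\le(\log M)^{O(1)}$ and $L\le BM$. For large $M$,*

$$B^{2^D/8}\le N^*\le CB^{12\cdot2^D},\qquad\text{and hence}\qquad N^*=(\log M)^{\Theta(2^D)}.$$

This follows from Theorem 2 and from Theorem 1 with $m=\infty$, since $\Lambda\le2B^3$. Theorem 2 also allows growing depth. At $D\ge3+\log_2\log M$, no set of $M/4$ tasks suffices.

**Biases.** Let $\mathcal F^+$ be the class obtained by appending a coordinate equal to $1$ to every input token.

**Theorem 3 (One bias coordinate makes the threshold nearly linear).** *For every $L$, Theorem 1(i) holds over $\mathcal F^+$ if $N\ge C\epsilon^{-5}B^{3D}M\log M\log(2/\delta)$. Conversely, under (3) and $D\ge2$, any $N\le M/4$ tasks admit a model in $\mathcal F^+$ satisfying (4).*

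**Remark 3.** Theorem 3 explains why Theorem 1 excludes ReLU. Embed the first input component with a normalized Hadamard matrix and take entrywise absolute values, using two ReLUs per coordinate. The result is a constant unit vector, which serves as a bias.

**Covering task sets.** Anonymous (2027) cover all correspondences with the $M$ cyclic tasks $g_k(a)=a+s \pmod M$. Consider their one-layer architecture with unstructured weights, that is, one attention sublayer with $Z=0$ and arbitrary $W_j,V_j$.

**Proposition 2 (Coverage is insufficient).** *Initialize the matrices independently, each with i.i.d. centered Gaussian entries. Run SGD on prompts from the cyclic tasks, with any fixed step sizes, batch sizes and number of steps. The resulting model satisfies*
$$\mathbb E\,\mathcal R(\widehat\Psi)\ge\tfrac K2(1-2/M).$$

For comparison, the best constant prediction has risk $\frac K2(1-1/M)$. The proposition is consistent with the theorem of Anonymous (2027), whose parameterization and initialization break the symmetry responsible for this failure.

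## 4 Conclusion

For bias-free transformers with controlled spectral norms, compositional ICL generalization needs exponentially fewer tasks than coverage does. The threshold is independent of width and doubly exponential in depth. The bounds are asymptotic, with large constants, and the model has no positional encodings. They show that fitting the training tasks implies generalization. Whether gradient descent fits those tasks in deep networks remains open.

## A Appendix

### A.1 Proof summary

We first rewrite the transformer so that its weights enter only through tables of inner products. Rounding these tables gives a finite cover of logarithmic size about $M$. We then show that each rounded model is insensitive to exchanging two labels. Its average risk over $N$ random tasks therefore concentrates with exponent about $NM$, which pays for the union bound over the cover. The lower bounds are explicit constructions.

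### A.2 Setup and notation

Fix the mask and the sequence of $J\le6D$ sublayer types. There are at most $C$ choices. Put $c_0=3K+1$ and $c_{t+1}=(H+1+\|\rho\|_\infty)c_t+1$.

A *table model* $G$ has states $u_i^t\in\ell_1(\Omega_t)$, starting from $u_i^0=p_i$. Writing $u_i=u_i^t$, its updates are

$$
\begin{aligned}
\text{attention:}\quad&u_i^{t+1}=\Big(u_i,\ \big(\textstyle\sum_l\sigma_{il}^ju_l\big)_{j\in[H]}\Big),\qquad\sigma^j_{i\cdot}=\operatorname{softmax}_{l\in A_i}(B\,u_l^\top G^{t,j}u_i),\\
\text{MLP:}\quad&u_i^{t+1}=\Big(u_i,\ \big((u_i/2c_t)^{\otimes r}\big)_{r\ge1}\Big),\\
\text{normalization:}\quad&u_i^{t+1}=\big(u_i,\ \rho(u_i^\top G^tu_i)\,u_i\big).
\end{aligned}\tag{5}
$$

We set $\sigma_{il}=0$ for $l\notin A_i$. The countable index set $\Omega_{t+1}$ is the corresponding disjoint union of copies and Cartesian powers of $\Omega_t$. It does not depend on the tables.

The loss is $\ell_G=\frac12v^\top G^Jv$, where $v=(u_q^J,y_q)$. We define $\mathcal L(G)$, $\mathcal R_\tau(G)$ and $\mathcal R(G)$ from this loss. By induction, $\|u_i^t\|_1\le c_t$.

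Call $G$ *admissible* if every row and column of every table has Euclidean norm at most $C_0$, the constant in Lemma 1. Then all entries are bounded by $C_0$, and $|\ell_G|\le C$.

**Lemma 1 (Exact representation).** *Every $\Psi\in\mathcal F\cup\mathcal F^+$ has the same attention weights and loss as a table model whose tables satisfy*
$$\|G\|_{\rm op}\le C_0,\qquad\|G\|_F^2\le CM.$$
*For $0<\eta<1/2$, all entries of magnitude at least $\eta$ have both indices in a finite set that does not depend on $\Psi$ and has logarithmic size at most $C\log M\log^J(1/\eta)$.*

*Proof.* We construct matrices $T_t$, depending only on the weights, with $h_i^t=T_tu_i^t$ and the following properties.

(a) $\|T_t\|_{\rm op}\le C$ and $\|T_t\|_F\le C\sqrt M$.

(b) All columns outside a weight-independent set $\Omega_t(\eta)$ have norm at most $\eta$, and $\log|\Omega_t(\eta)|\le C\log M\log^t(1/\eta)$.

Start with $T_0=I$, and write $T=T_t$. For attention, take
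$$G^{t,j}=T^\top(W_j/B)T,\qquad T_{t+1}=[ZT,V_1T,\dots,V_HT].$$
For normalization, take $G^t=T^\top S^\top ST$ and $T_{t+1}=[ZT,VT]$. Both properties persist, using copies of $\Omega_t(\eta/B_0)$ in (b).

For an MLP, write $\phi(x)=\sum_{r\ge1}\phi_rx^{r-1}$. Let $X_r$ have $k$-th row $(ST)_k^{\otimes(r-1)}\otimes(S'T)_k$. For $h=Tu$, we have $X_ru^{\otimes r}=(Sh)^{\odot(r-1)}\odot S'h$. Hence we may take
$$T_{t+1}=\big[ZT,\ (\phi_r(2c_t)^rVX_r)_{r\ge1}\big].$$
Let $\alpha\ge1$ be a constant bounding $B_0\|T\|_{\rm op}$. Then

$$\|X_r\|_{\rm op}\le\alpha^r,\qquad\|X_r\|_F\le\alpha^{r-1}B_0\|T\|_F,\qquad\|X_re_{(\omega_1,\dots,\omega_r)}\|_2\le\alpha^{r-1}B_0\min_s\|Te_{\omega_s}\|_2.$$

The first bound holds because $X_r$ consists of rows of $(ST)^{\otimes(r-1)}\otimes S'T$. The second follows by multiplying row norms. The third uses $\|a\odot b\|_2\le\|a\|_2\|b\|_2$.

The series for $\phi$ converges everywhere, so $|\phi_r|(2c_t\alpha)^r\le C2^{-r}$. Summing over $r$ proves (a). A column of the $r$-th block can have norm above $\eta$ only if $r\le C\log(1/\eta)$ and every $\omega_s$ lies in $\Omega_t(\eta/C)$. This proves (b).

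Finally, take $G^J=[T_J,-I]^\top[T_J,-I]$. Every table now has the form $X^\top YX$, where $X$ satisfies (a) and (b) and $\|Y\|_{\rm op}\le C$. This gives the norm bounds. It also gives $|G(\omega,\omega')|\le C\min\{\|Xe_\omega\|_2,\|Xe_{\omega'}\|_2\}$, which proves the last claim. □

### A.3 A finite cover

**Lemma 2 (One-step comparison).** *Run two admissible table models, whose entries differ by at most $\eta\ge0$, on possibly different prompts. Mark the second run by primes, and put $\xi_i^t=\|u_i^t-u_i'^t\|_1$. An MLP or normalization sublayer gives $\xi_i^{t+1}\le C(\xi_i^t+\eta)$. An attention sublayer gives*

$$\xi_i^{t+1}\le CB\Big(\xi_i^t+\eta+\sum_{j,l}(\sigma_{il}^j+\sigma_{il}'^j)\xi_l^t\Big).\tag{6}$$

*The losses differ by at most $C(\xi_q^J+\|y_q-y_q'\|_1+\eta)$.*

*Proof.* For vectors with $\ell_1$ norm at most $C$,
$$|u^\top Gv-u'^\top G'v'|\le C(\|u-u'\|_1+\|v-v'\|_1+\eta).\tag{7}$$
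This handles normalization and the loss. For MLPs, use $\|a^{\otimes r}-b^{\otimes r}\|_1\le r2^{1-r}\|a-b\|_1$, valid when $\|a\|_1,\|b\|_1\le1/2$.

For attention, let $\sigma,\sigma'$ have scores $\theta,\theta'$ and normalizers $\mathcal Z,\mathcal Z'$. If $\mathcal Z\ge\mathcal Z'$, then
$$\sigma_l-\sigma_l'\le(e^{\theta_l}-e^{\theta_l'})/\mathcal Z\le\sigma_l|\theta_l-\theta_l'|.$$
Summing positive parts, and treating the other case symmetrically, gives
$$\|\sigma-\sigma'\|_1\le2\sum_l(\sigma_l+\sigma_l')|\theta_l-\theta_l'|.$$
By (7), the scores from $i$ to $l$ differ by at most $CB(\xi_i^t+\xi_l^t+\eta)$. The two attention averages differ by at most $\sum_l\sigma_l\xi_l^t+c_t\|\sigma-\sigma'\|_1$. This proves (6). □

**Lemma 3 (Cover).** *There is a family $\mathcal G$ of admissible table models with*
$$\log|\mathcal G|\le C\epsilon^{-3}B^{3D}M\log M$$
*such that the loss of each $\Psi\in\mathcal F$ is within $\epsilon/4$ of the loss of some $G\in\mathcal G$, uniformly over tasks and prompts. The same holds for $\mathcal F^+$.*

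*Proof.* Round every entry in Lemma 1 toward zero to a multiple of $\eta=\epsilon/(CB^D)$. This preserves admissibility. Applying Lemma 2 to $\max_i\xi_i^t$, we see that the loss changes by at most a constant times $B^D\eta$. This is at most $\epsilon/4$ when the constant in $\eta$ is large enough.

By the Frobenius bound, each rounded table has at most $CM/\eta^2$ nonzero entries. Their indices lie in the set given by Lemma 1, and each has at most $C/\eta$ possible values. Thus
$$\log|\mathcal G|\le CM\eta^{-2}\log M\log^J(1/\eta)\le CM\eta^{-3}\log M.\qquad\square$$

### A.4 Proof of Proposition 1

We prove both statements for every admissible table model on bias-free tokens. This includes the rounded models in the cover of $\mathcal F$.

Extend the prompt to contain $L$ independent queries, at positions $L+1,\dots,2L$, each with $A_i=[L]$. No position attends to a query. Hence $\mathcal R_\tau(G)$ is the expected average loss over these queries. Define the *load* at sublayer $t$ by
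$$\lambda_t=\sup_{\omega\in\Omega_t}\sum_{i=1}^{2L}|u_i^t(\omega)|.$$

**Lemma 4 (Load and incoming attention).** *Suppose $\lambda_0\le12\Lambda/B^2$. If $s$ of the first $t$ sublayers are attention sublayers, then $\lambda_t\le C\Lambda^{2^s}/B^2$. Every head of the $(s+1)$-th attention sublayer satisfies*
$$\sum_{i=1}^{2L}\sigma_{il}\le C\Lambda^{2^s}\qquad\text{for all }l.\tag{8}$$

*Proof.* We use induction on $t$. Normalization multiplies the load by at most a constant. An MLP does not increase it, because each coordinate of $(u_i/2c_t)^{\otimes r}$ is bounded in magnitude by the coordinate of $u_i$ at its first index.

Consider an attention head, with scores $\theta_{il}=B\,u_l^\top Gu_i$. By Cauchy–Schwarz,
$$\theta_{il}^2\le B^2c_t^2\sum_{\omega,\omega'}|u_l(\omega)|\,|u_i(\omega')|\,G(\omega,\omega')^2.$$
Sum over $i$, using the load bound and then the bound on the rows of $G$. The sum over $l$ is handled in the same way with columns. We obtain
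$$\sum_i\theta_{il}^2\le B^2c_t^3C_0^2\lambda_t,\qquad\sum_l\theta_{il}^2\le B^2c_t^3C_0^2\lambda_t.$$
By induction, both are at most $Q:=C\Lambda^{2^s}$, where we take $Q\ge\Lambda\ge1+\log L$. So each row and each column of scores has at most $Q$ entries outside $[-1,1]$.

At most $4Q$ positions have $|A_i|\le2Q$. Indeed, if $L\le2Q$ there are at most $4Q$ positions in total, and otherwise such positions satisfy $i\le2Q$.

For any other position $i$, at least half of the scores in $A_i$ lie in $[-1,1]$. Its normalizer is therefore at least $|A_i|/(2e)$, and $\sigma_{il}\le2e^2/|A_i|$ whenever $|\theta_{il}|\le1$. Consequently
$$\sum_i\sigma_{il}\le4Q+Q+2e^2\sum_i\frac1{|A_i|}\le5Q+2e^2(2+\log L)\le CQ.$$
This is (8). The load of the head's output is at most
$$\sup_\omega\sum_l\Big(\sum_i\sigma_{il}\Big)|u_l(\omega)|\le CQ\lambda_t\le C\Lambda^{2^{s+1}}/B^2,$$
which closes the induction. □

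**Part (i).** The number of occurrences of a given input or perturbation pattern is binomial with mean $2L/M$. A binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$. Let $\mathcal E$ be the event that all $2KM$ counts are at most $12(L/M+\log M)$. A union bound gives $\mathbb P(\mathcal E^c)\le2K/M$.

Tasks are bijections, so on $\mathcal E$ the output patterns obey the same count bound under every task. Hence Lemma 4 applies, which proves (i).

**Part (ii).** Run $\tau$ and $\tau'$ on the same inputs. On $\mathcal E$, (8) holds for both runs. Sum (6) over $i$, with $\eta=0$. The $(s+1)$-th attention sublayer multiplies $\sum_i\xi_i$ by at most $CB\Lambda^{2^s}$, and each other sublayer multiplies it by at most $C$. Thus, on $\mathcal E$, the query losses satisfy

$$\sum_{i>L}|\ell_i-\ell_i'|\le CB^D\Lambda^{2^D-1}\sum_{i=1}^{2L}\|y_i-y_i'\|_1.$$

Each summand on the right equals $2$ with probability $2/M$ and is zero otherwise. The sum therefore has mean $8L/M$. Divide by $L$, take expectations, and use $|\ell_G|\le C$ on $\mathcal E^c$. This gives

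$$|\mathcal R_\tau(G)-\mathcal R_{\tau'}(G)|\le\frac IM,\qquad I:=CB^D\Lambda^{2^D-1}.\tag{9}$$

Lemma 1 transfers both parts to $\mathcal F$. □

### A.5 Proof of Theorem 1

We use the martingale argument of Maurey (1979).

**Lemma 5 (Concentration over permutations).** *Let $f$ be a function of $n$ independent uniform permutations of $[M]$. Suppose that exchanging two values of one permutation changes $f$ by at most $b$. Then*
$$\mathbb P(|f-\mathbb Ef|>x)\le2\exp\big(-x^2/(2nMb^2)\big).$$

*Proof.* Reveal the $nM$ values one at a time. Given the past, the conditional laws for two choices of the next value are coupled by exchanging those two values. The increments of the Doob martingale are therefore bounded by $b$, and Azuma's inequality applies. □

Fix $G\in\mathcal G$, and put $\bar{\mathcal R}(G)=\frac1N\sum_n\mathcal R_{\tau_n}(G)$. This is a function of $KN$ permutations, and (9) gives $b=I/(NM)$. Hence

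$$\mathbb P\big(|\bar{\mathcal R}(G)-\mathcal R(G)|>\epsilon/4\big)\le2\exp\Big(-\frac{\epsilon^2NM}{32KI^2}\Big).\tag{10}$$

By Lemma 3, the union of these events over $\mathcal G$ has probability at most $\delta/2$ once
$$N\ge C\epsilon^{-5}B^{5D}\Lambda^{2^{D+1}-2}\log M\,\log(2/\delta).$$
The first condition in (2) implies this, because $B^2\le\Lambda$, $\log M\le\Lambda$ and $5D/2-1\le2^{D+1}$.

Given the tasks, the prompts are independent. Hoeffding's inequality gives
$$\mathbb P\big(|\mathcal L(G)-\bar{\mathcal R}(G)|>\epsilon/4\big)\le2e^{-\epsilon^2Nm/C}.$$
By the second condition in (2), the union of these events also has probability at most $\delta/2$.

Outside both unions, $|\mathcal L(G)-\mathcal R(G)|\le\epsilon/2$ for all $G\in\mathcal G$. Passing from $\Psi$ to its approximation changes each of $\mathcal L$ and $\mathcal R$ by at most $\epsilon/4$. This proves (i).

For (ii), apply Lemma 5 to $\tau\mapsto\mathcal R_\tau(\Psi)$, with $n=K$ and $b=I/M$. For every $\Psi$, the fraction of tasks with $\mathcal R_\tau(\Psi)>\mathcal R(\Psi)+\epsilon$ is at most $2\exp(-\epsilon^2M/(2KI^2))$. Combine this with (i) and $I^2\le C\Lambda^{2^{D+2}}$. □

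### A.6 Proof of Theorem 2

We build a network that performs the correct lookup, and then corrupts its answer unless it finds a remembered correspondence. The search involves only the first component. Write $a_i$ for the first input index at position $i$, and $g^{(n)}$ for the first permutation of $\tau_n$.

**Choosing the remembered correspondences.** Partition $[M]$ into groups with sizes in $[4N,8N)$. Number each group from $0$, and call its element $0$ the *root*.

Form a graph on the pairs $(a,n)$, where $a$ is not a root and $n\in[N]$. Join distinct pairs $(a,n)$ and $(a',n')$ if $a=a'$ or $g^{(n)}(a)=g^{(n')}(a')$. All degrees are at most $2N-1$. Partition the vertices according to $n$ and the group of $a$. Each class has at least $4N-1$ vertices.

Haxell (2001) proved that if a graph has maximum degree at most $k\ge1$, and its vertices are partitioned into classes of size at least $2k$, then some independent set contains one vertex from each class. Take such a set, and define $w(a)=g^{(n)}(a)$ for each selected pair $(a,n)$. Then $w$ is an injective partial map, defined on $N$ non-roots in each group.

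Call $a$ *active* under a task if $w(a)$ is defined and $g_1(a)=w(a)$. Under every training task, every group contains an active index. Under a uniform task, a given group contains one with probability at most $N/M\le1/4$.

**The network.** Put $\beta=12\log M$ and $\Delta=\lfloor B^2/\beta^2\rfloor$, so that $\Delta\ge8B$ by (3). We may assume $D\le M$, since reducing $D$ to $M$ preserves the hypothesis.

Within each group, let $f$ send element $j$ to element $\lfloor j/\Delta\rfloor$. Each index has at most $\Delta$ preimages. Since $\Delta^{2^{D-3}}\ge8N$, the $2^{D-3}$-fold iterate of $f$ sends every index to its root.

The hidden state consists of $p_i$ and two registers $r_i,v_i\in\mathbb R^M$. We use the following heads.

| Layer | Score from $i$ to $l$, divided by $\beta$ | Value at $l$ | Destination |
|---|---|---|---|
| $1$ | $\mathbf 1\{a_l=f(a_i)\}$ | $e_{a_l}$ | $r_i$ |
| $2,\dots,D-2$ | $\langle e_{a_l},r_i\rangle$ | $r_l$ | overwrites $r_i$ |
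| $D-1$ | $2\cdot\mathbf 1\{a_l=a_i\}+2\cdot\mathbf 1\{g_1(a_l)=w(a_i)\}+3\langle e_{a_l},r_i\rangle$ | $e_{a_l}\mathbf 1\{a_l\text{ is a root}\}$ | $v_i$ |
| $D$ | $\langle2r_l-v_l,r_i\rangle$ | $2\sum_av_l(a)\nu_{1,a}$ | output |

An indicator involving an undefined $w(a_i)$ is zero. Layer $D$ also has $K$ lookup heads. The $k$-th gives score $\beta$ to tokens matching the query in component $k$, gives score $0$ to the others, and copies output component $k$.

All scores are bilinear in the hidden states. The attention matrices have norm at most $\beta\sqrt\Delta\le B$ in layer 1 and at most $7\beta\le B$ afterwards. The value matrices have norm at most $2$. Each $Z$ keeps or erases coordinates, and $Z=0$ in the last layer. Thus Condition 1 holds.

**The computation with hard attention.** Assume that every input pattern occurs in the context. This fails with probability at most $KMe^{-L/M}\le KM^{-3}$. For now, let each head attend only to its highest-scoring tokens.

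After layer $t\le D-2$, the register $r_i$ is the basis vector of the $2^{t-1}$-fold iterate of $f$ at $a_i$. After layer $D-2$, it is the basis vector of the root of $a_i$.

In layer $D-1$, suppose first that $a_i$ is active. Tokens with index $a_i$ score $4$, tokens with its root score $3$, and all others score $0$. Hence $v_i=0$. If $a_i$ is inactive, tokens with its root score at least $3$ and all others score at most $2$. Hence $v_i=r_i$.

In layer $D$, active tokens in the query's group score $2$, inactive tokens in that group score $1$, and all others score $0$. If the group has an active index, the output is $y_q$ and the loss is $0$. Otherwise the output is $y_q+2\nu_{1,\mathrm{root}(a_q)}$ and the loss is $2$.

**Passing to softmax.** In every head above, the highest-scoring tokens have the same value, and their scores exceed all others by at least $\beta$. Under either form of attention, all registers have $\ell_1$ norm at most $1$.

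Suppose the registers are within $\zeta\le1/24$ of their hard-attention values in $\ell_1$. Each score then changes by at most $6\beta\zeta$, leaving a gap of at least $\beta/2$. The other tokens receive total attention at most $Le^{-\beta/2}\le M^{-4}$. The next register error is therefore at most $\zeta+2M^{-4}$.

Since $D\le M$, all register errors stay below $2M^{-3}$, and the output error is $O(KM^{-3})$. If some input pattern is absent, the loss is still $O(K^2)$. Thus, for large $M$,
$$\mathcal R_{\tau_n}=O(K^3M^{-3})\le1/M,\qquad\mathcal R\ge\tfrac34\cdot2-o(1)\ge1.$$
The same estimates, applied to the lookup heads alone, prove the claim in Remark 1. □

### A.7 Proof of Theorem 3

Lemma 3 applies to $\mathcal F^+$. For the upper bound, repeat the proof of Theorem 1(i), replacing (10) by Hoeffding's bound $2e^{-\epsilon^2N/C}$ over the independent tasks. The stated condition on $N$ suffices for both union bounds.

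For the lower bound, use the construction of Appendix A.6 with the single group $[M]$. It has at least $4N$ elements, so $w$ exists as before. The required register $r_i=e_{\rm root}$ is now a norm-one linear function of the constant coordinate. Substitute this function for $r_i$ and keep only the last two layers. The norm bounds and the rest of the argument are unchanged. □

### A.8 Proof of Proposition 2

The proof is an invariance argument in the style of Ng (2004). It uses the fact that cyclic shifts commute with all training tasks. Centralizers play a similar role in the diversity condition studied by Cole et al. (2026).

For $r\in\mathbb Z_M$, let $\Pi_r$ be the permutation matrix that adds $r$ to the index of every input and output pattern. Define $\Psi^r=(W_j\Pi_r,\ \Pi_r^{-1}V_j)_{j\in[H]}$. Let $P^r$ be $P$ with its query replaced by $\Pi_rp_q$. Then
$$F(\Psi^r;P)=\Pi_r^{-1}F(\Psi;P^r).\tag{11}$$

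Under a cyclic task, the target of $P^r$ is $\Pi_ry_q$. So the loss of $\Psi^r$ on $P$ equals the loss of $\Psi$ on $P^r$. The map $\Psi\mapsto\Psi^r$ permutes the entries within each matrix. It therefore carries an SGD trajectory on the prompts $P^r$ to an SGD trajectory on the prompts $P$.

The laws of the initialization and of the prompts are invariant under these maps. Hence $\widehat\Psi^r$ has the same law as $\widehat\Psi$. It remains to bound the average of $\mathcal R(\Psi^r)$ over uniform $r$, for fixed $\Psi$.

By (11), this average is $\frac12\mathbb E\|F(\Psi;P^r)-\Pi_ry_q\|_2^2$, where the task is now uniform. Condition on the task and on $P^r$, and let $a_k$ be the query indices of $P^r$. Then $r$ is still uniform, and
$$\Pi_ry_q=\sum_k\nu_{k,\,g_k(a_k-r)+r}.$$
The squared error is at least the conditional variance of this vector. With $r'$ an independent copy of $r$, the expected conditional variance is
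$$\sum_k\Big(1-\mathbb P\big[g_k(a_k-r)+r=g_k(a_k-r')+r'\big]\Big).$$
The event holds whenever $r=r'$. For $r\ne r'$, it has probability $1/(M-1)$, because the difference of two distinct values of a uniform permutation is uniform on the nonzero residues. Its total probability is $2/M$, which gives the bound $\frac K2(1-2/M)$. □
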